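# LOWER BOUNDS FOR PSEUDOLIKELIHOOD SELECTION OF MARKOV RANDOM FIELDS FROM A TILED SAMPLE

Claude

*Autonomous unpublished manuscript*

Ji and Seymour (1996) showed that penalized pseudolikelihood, computed from the periodic extension of an $n\times n$ sample, selects consistently among fixed Markov random field models, even under phase transitions. We determine two limits of that procedure. First, for their own three candidate models and the Ising field with large negative coupling $-\beta$, it succeeds with high probability for even $n\ge e^{9\beta}$, but for odd $n\ge e^{9\beta}$ it overfits until $n$ reaches $\exp\{(\frac12+o(1))e^{4\beta}\}$. Second, the range of the candidates may grow as $o(\sqrt{\log n})$ without overfitting, for every finite-range Gibbs field with nondegenerate pair potential, and this order cannot be improved even for two candidates of bounded dimension. We also show that no constant penalty per parameter keeps the selected range bounded in probability for all such fields.

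**1. Introduction.** A texture is observed in a finite window, and the sites along its edge have missing neighbors. Ji and Seymour (1996) supply these neighbors by tiling the plane with copies of the window. They then maximize the pseudolikelihood of Besag (1974), less a penalty of $\log n$ per parameter. The attraction of their consistency theorem is that it holds however strong the dependence. How large must the window be when the dependence is strong? And may the range of the candidates grow with the window, as they propose in connection with Akaike's criterion?

Later work on neighborhood selection treats the edge differently. Csiszár and Talata (2006) discard a margin. Using a penalty exponential in the size of the neighborhood, they prove strong consistency in the plane for ranges $o((\log n)^{1/4})$. Verzelen (2010) bounds the minimal penalty for Gaussian fields which are themselves defined on a torus. Guyon and Yao (1999) study underfitting and overfitting for general penalized criteria. For independent replicates of an Ising model of bounded degree, the sample size needed for selection grows exponentially with the coupling strength [Santhanam and Wainwright (2012); Lokhov, Vuffray, Misra and Chertkov (2018)].

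The closest idea to ours is due to Guyon (1982) and Dahlhaus and Künsch (1987): in the plane, edge bias has the same order as sampling error. For a fixed model, it therefore adds only a bounded amount to the maximized log pseudolikelihood. We find how large that amount can be. It is at most of order $R^2e^{C\|\theta\|}$ for candidates of range $R=o(\sqrt n)$ and true parameter $\theta$. In periodic phases whose period does not divide $n$, both the exponential factor and the factor $R^2$ occur. Since the penalty is only $\log n$, the first factor makes the required window doubly exponential in the coupling, and the second limits the range to $o(\sqrt{\log n})$. We know of no earlier lower bounds of either kind. They concern the tiled procedure, and they do not contradict the theorem of Ji and Seymour.

Section 2 sets out the framework and two examples. Section 3 states the main results, and Section 4 states the three lemmas on which they rest. Section 5 contains concluding remarks. The proofs are in the Appendix.

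**2. Random field framework.** Let $S$ be a finite set, and let $|\cdot|$ be the maximum norm on $\mathbb Z^2$. Fix a nonconstant function $U_1$ on $S$ and a symmetric function $U_2$ on $S\times S$. We assume that $U_2$ is *nondegenerate*, that is, not of the form $f(s)+f(t)$. A parameter is a vector $\theta=(h,(\beta_j))$ with $\beta_j=\beta_{-j}$ and $\beta_0=0$, and $\|\cdot\|$ is the Euclidean norm. Let $\Theta(R)$ be the space of parameters with $\beta_j=0$ for $|j|>R$. A Gibbs measure for $\theta$ is a law $P$ on $S^{\mathbb Z^2}$ with local characteristics

$$P(X_i=s\mid X_l=x_l,\ l\ne i)\ \propto\ \exp\Big\{hU_1(s)+\sum_j\beta_jU_2(s,x_{i+j})\Big\}.\tag{2.1}$$

The term $hU_1$ may be omitted from all models.

The field is observed on $\Lambda=\{0,\dots,n-1\}^2$. *Tiling* means that site indices are read modulo $n$, and we do so in every statistic below. Let $p_i(s;\vartheta)$ be the local characteristic (2.1) for the parameter $\vartheta$, evaluated on the tiled sample. The pseudolikelihood is

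$$\mathscr{PL}(\vartheta)=\prod_{i\in\Lambda}p_i(X_i;\vartheta).$$

In both examples $S=\{-1,1\}$, $U_2(s,t)=st$, and the term $hU_1$ is omitted.

EXAMPLE 1 (Checkerboard). The candidates in the simulations of Ji and Seymour are the following.

- Model $m1$ has one coupling, shared by the four nearest neighbors.
- Model $m2$ has separate horizontal and vertical nearest-neighbor couplings.
- Model $m3$ adds to $m1$ a second coupling, shared by the eight *outer* lags $(\pm1,\pm1)$, $(\pm2,0)$, $(0,\pm2)$.

We take the true model to be $m1$ with coupling $-\beta<0$.

EXAMPLE 2 (Stripes). For $\beta>0$, let

$$\beta_{\pm(1,0)}=\beta_{\pm(2,0)}=-2\beta,\qquad \beta_{\pm(0,1)}=\beta,$$

and let all other couplings vanish. This is an axial next-nearest-neighbor model [cf. Fisher and Selke (1980)]. Put $e(a)=1$ for $a\equiv0,1$ and $e(a)=-1$ for $a\equiv2,3\pmod4$. For large $\beta$ there is a Gibbs measure $P_\beta$ close to the pattern $x_i=e(i_1)$. Its properties are listed in the Appendix.

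Let $\pi$ be the two-parameter model with one coupling for the lags $\pm(1,0),\pm(2,0)$ and one for $\pm(0,1)$. For $R$ a multiple of 4, put

$$A(R)=\{j:\ j_1\text{ odd},\ |j_1|\le R,\ 1\le|j_2|\le R\}.$$

The four-parameter model $\pi_R$ adds to $\pi$ one coupling shared by the lags in $A(R)$ with $|j_1|\equiv1\pmod 4$, and one shared by the rest of $A(R)$.

**3. The selection problem and the main results.** We identify a model $m$ with a linear space of parameters, of dimension $k_m$. The procedure of Ji and Seymour chooses a candidate $\hat m$ which maximizes

$$Q_m=\sup_{\vartheta\in m}\log\mathscr{PL}(\vartheta)-k_m\log n.$$

We begin with an upper bound, against which the examples are to be measured.

THEOREM 1. *Let $r\ge1$, and let $P$ be any Gibbs measure for $\theta\in\Theta(r)$. Consider any finite list of candidates contained in $\Theta(R)$, $R\ge r$, which includes a model $m_0\ni\theta$. Then, for $n\ge2$,*

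$$P(k_{\hat m}>k_{m_0})\le \frac{Ce^{C\|\theta\|}R^4}{(\log n)^2},\tag{3.1}$$

*where $C$ depends only on $S,U_1,U_2$ and $r$.*

*Now fix $\theta$ and $m_0$, and let the list vary with $n$, with $R=o(\sqrt{\log n})$. If all other candidates of dimension at most $k_{m_0}$ stay at distance at least $\delta>0$ from $\theta$, then $P(\hat m=m_0)\to1$.*

The bound (3.1) is useful only when $n$ is doubly exponential in $\|\theta\|$. The next theorem shows that this is unavoidable, and locates the threshold in Example 1.

THEOREM 2. *For every $\varepsilon\in(0,\frac12)$ there exists $\beta_0$ with the following property. In Example 1, let $\beta\ge\beta_0$ and $n\ge e^{(8+\varepsilon)\beta}$, let $P$ be any Gibbs measure, and let the candidates be $m1,m2,m3$.*

(a) *If $n$ is even, then $P(\hat m=m1)\ge1-\varepsilon$.*

(b) *If $n$ is odd and $\log n\le(\frac12-\varepsilon)e^{4\beta}$, then $P(\hat m=m3)\ge1-\varepsilon$.*

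(c) *If $n$ is odd and $\log n\ge(\frac12+\varepsilon)e^{4\beta}$, then $P(\hat m=m1)\ge1-\varepsilon$.*

REMARK. Proposition 2 of Ji and Seymour bounds the probability of overfitting by $C_\beta n^{-\alpha_\beta}$. By (b), any such bound valid for all $n$ must satisfy $\alpha_\beta^{-1}\log(2C_\beta)\ge(\frac12-o(1))e^{4\beta}$ as $\beta\to\infty$. Their simulations use the even value $n=500$.

The restriction on the range in Theorem 1 is also sharp. Two candidates, specified in advance, suffice to show this.

THEOREM 3. *For every $\varepsilon>0$, the following holds in Example 2 for each sufficiently large $\beta$. Let $R_n$ be multiples of 4 with $R_n\ge\varepsilon\sqrt{\log n}$ and $R_n=o(n^{1/3})$. If the candidates are the true model $\pi$ and the model $\pi_{R_n}$, then*

$$P_\beta(\hat m=\pi)\to0\qquad\text{as }n\to\infty,\ n\equiv2\pmod4.$$

Finally, consider the nested models $\Theta(R)$ for Example 2, of dimension $k_R=2R(R+1)$. Let $\hat R(c)$ maximize

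$$\sup_{\vartheta\in\Theta(R)}\log\mathscr{PL}(\vartheta)-c\,k_R\qquad\text{over }0\le R\le R_n.$$

The choice $c=1$ is the analogue of Akaike's criterion suggested by Ji and Seymour. In regular problems with independent data, the limiting number of superfluous parameters chosen by Akaike's criterion stays bounded in probability as the nested list grows [Woodroofe (1982)]. Here no constant has that property for all fields.

THEOREM 4. *For every $c>0$, the following holds in Example 2 for each sufficiently large $\beta$. If $R_n\to\infty$ and $R_n=o(\sqrt n)$, then*

$$\lim_{\gamma\downarrow0}\ \limsup_{n\to\infty,\ n\equiv2\ (\mathrm{mod}\ 4)}P_\beta\big(\hat R(c)\le\gamma\min\{R_n,n^{1/3}\}\big)=0,$$

*whereas $P_\beta(\hat R(\log n)=2)\to1$.*

**4. Some properties of the maximized pseudolikelihood.** With $\theta$ the true parameter, define the *gain* of a model by

$$G(m)=\sup_{\vartheta\in m}\log\mathscr{PL}(\vartheta)-\log\mathscr{PL}(\theta).$$

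LEMMA 1. *Let $P$ be any Gibbs measure for $\theta\in\Theta(r)$, and let $R\ge r\ge1$.*

(a) *There exists $C=C(S,U_1,U_2,r)$ such that, for all $t>0$,*

$$P\big(G(\Theta(R))\ge t\big)\le Ce^{C\|\theta\|}R^4(t^{-2}+n^{-2}).$$

(b) *Fix $\theta$ and $\delta>0$, and let $R=o(\sqrt n)$. With probability tending to 1, $\log\mathscr{PL}(\vartheta)\le\log\mathscr{PL}(\theta)-n$ for all $\vartheta\in\Theta(R)$ with $\|\vartheta-\theta\|\ge\delta$.*

LEMMA 2. *In Example 1, let $\beta\to\infty$ and $ne^{-8\beta}\to\infty$, with any choice of Gibbs measures. Then $G(m1)$ and $G(m2)$ are $O_P(1)$, and*

$$G(m3)=\begin{cases}O_P(1),&n\text{ even},\\ (\tfrac12+o_P(1))\,e^{4\beta},&n\text{ odd}.\end{cases}$$

LEMMA 3. *Let $K>0$. In Example 2, for each sufficiently large $\beta$, there exists $\delta>0$ such that*

$$P_\beta\big(G(\pi_R)\ge KR^2\big)\to1$$

*whenever $R\to\infty$ through multiples of 4, $n\equiv2\pmod4$ and $R\le\delta n^{1/3}$.*

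REMARK. Lemmas 2 and 3 have the same cause. Tiling creates a fault line in the periodic pattern, along which the true local characteristics fit badly. The larger model contains a combination of couplings whose contribution vanishes on the perfect pattern but not on the fault line. It can therefore improve the fit there, at a cost which comes mainly from the rare defects of the pattern.

**5. Concluding remarks.** By Theorem 1, overfitting is unlikely once $\log n$ is large compared with $R^2e^{C\|\theta\|}$. Theorem 2 shows that the exponential cannot be replaced by a subexponential function. Theorem 3 shows that $R^2$ cannot be replaced by a function of smaller order.

Both examples use a phase transition and a window whose side is not a multiple of the period. They say nothing against procedures which discard a margin, and they give a reason to prefer such procedures for periodic textures. Theorem 4 concerns a fixed true potential, so it does not compare the risks of the two criteria when the true range also grows. We have not shown that the exponent $1/3$ in that theorem is optimal.

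## APPENDIX

Let $\partial$ be the set of sites $i\in\Lambda$ for which $i+j\notin\Lambda$, before reduction modulo $n$, for some $j$ whose true coupling is nonzero. Put $I=\Lambda\setminus\partial$, and write $p_i=p_i(\cdot\,;\theta)$. Then $|\partial|\le4rn$. For $i\in I$, $p_i$ is the conditional law of $X_i$ given all other spins.

The first lemma uses the coding method of Besag (1974), in the manner of Ji and Seymour (1996).

LEMMA A.1. *Let $E$ be a set of at most $d$ lags. For $i\in\Lambda$, let $f_i$ be a function of $(X_{i+j})_{j\in E}$ with $|f_i|\le1$. Suppose that $f_i$ averages to zero when $X_i$ is drawn from $p_i$ and the other spins are held fixed. Then $\|\sum_{i\in\Lambda}f_i\|_{L^4}\le C(d,r)\,n$.*

PROOF. The sites of $\partial$ contribute at most $4rn$. Join two sites of $I$ if their difference modulo $n$ lies in $E\cup(-E)\cup[-r,r]^2$. This graph has bounded degree, so it has a proper coloring with boundedly many colors. Given the spins outside one color class, the $f_i$ in that class are independent, centered and bounded by 1. Their sum has fourth moment at most $3n^4$. □

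PROOF OF LEMMA 1. Constants in this proof depend only on $S,U_1,U_2,r$. We may assume $n>4R$, since otherwise (a) is trivial. Let $p_*$ be the smallest value of a local characteristic for $\theta$, so that $p_*^{-1}\le Ce^{C\|\theta\|}$.

Let $D$ contain one lag from each pair $\pm j$ with $0<|j|\le R$. Write $\vartheta-\theta=\varphi=(a,b)$ with $b\in\mathbb R^D$, where $a=0$ if the external field is omitted. Define

$$u_i(s)=aU_1(s)+\sum_{j\in D}b_j[U_2(s,X_{i+j})+U_2(s,X_{i-j})],$$

$$\omega_i=\max_su_i(s)-\min_su_i(s),\qquad \omega^2=n^{-2}\sum_i\omega_i^2,\qquad \nu(\varphi)=|a|+R\|b\|.$$

By the Cauchy–Schwarz inequality, $\omega_i\le C_1\nu(\varphi)$.

*Step 1.* We show that, outside an event of probability at most $Cp_*^{-2}R^4/n^2$,

$$\nu(\varphi)\le Cp_*^{-1}R\,\omega\quad\text{for all }\varphi.\tag{A.1}$$

By nondegeneracy, there are $s,s'$ for which $g=U_2(s,\cdot)-U_2(s',\cdot)$ is nonconstant. Put $g_i=g(X_i)$ and

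$$\xi_i=g_i-\sum_tp_i(t)g(t),\qquad \bar\xi=n^{-2}\sum_i\xi_i,\qquad \sigma=n^{-2}\sum_i\operatorname{Var}_{p_i}(g)\ge cp_*.$$

For $j,j'\in D$, let

$$B_{jj'}=n^{-2}\sum_i\xi_{i+j}(g_{i+j'}+g_{i-j'})-\sigma1_{\{j=j'\}},$$

$$B'_{jj'}=1_{\{|j-j'|>r\}}\,n^{-2}\sum_i\xi_{i+j}\xi_{i+j'}.$$

Index these sums by the site $i+j$. Lemma A.1 then shows that each entry has $L^2$ norm at most $C/n$, and the same holds for $\bar\xi$. Hence, with Hilbert–Schmidt norms,

$$\mathscr E=\|B\|_{HS}+\|B'\|_{HS}+R^2|\bar\xi|$$

has $L^2$ norm at most $CR^2/n$. We work on the event $\mathscr E\le c'p_*$, with $c'$ small.

Put

$$v_i=u_i(s)-u_i(s')=a'+\sum_{j\in D}b_j(g_{i+j}+g_{i-j}),\qquad v_i'=\sum_{j\in D}b_j\xi_{i+j}.$$

Then $|v_i|\le\omega_i$, and so $|a'|\le\omega+CR\|b\|$. The matrix with entries $n^{-2}\sum_i\xi_{i+j}\xi_{i+j'}$ differs from $B'$ in boundedly many bounded entries per row and column. Thus $n^{-2}\sum_i(v_i')^2\le C\|b\|^2$, and

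$$C\omega\|b\|\ge n^{-2}\sum_iv_iv_i'=\sigma\|b\|^2+b^{\mathsf T}Bb+a'\bar\xi\sum_jb_j\ge(\sigma-C\mathscr E)\|b\|^2-C\omega\|b\|.$$

It follows that $\|b\|\le Cp_*^{-1}\omega$. Since $U_1$ is nonconstant, we also have $|a|\le C(\omega+R\|b\|)$. This proves (A.1).

*Step 2.* Let $F(\varphi)=\log\mathscr{PL}(\theta+\varphi)-\log\mathscr{PL}(\theta)$, which is concave with $F(0)=0$. With $\bar u_i=\sum_sp_i(s)u_i(s)$,

$$F(\varphi)=\sum_i[u_i(X_i)-\bar u_i]-\sum_i\log\sum_sp_i(s)e^{u_i(s)-\bar u_i}.$$

The first sum has the form $aW_0+\sum_{j\in D}b_jW_j$, and Lemma A.1 bounds the $L^4$ norms of $W_0$ and of each $W_j$ by $Cn$. This sum is therefore at most $Z\nu(\varphi)$, where

$$Z=|W_0|+R^{-1}\Big(\sum_{j\in D}W_j^2\Big)^{1/2},\qquad \|Z\|_{L^4}\le Cn.$$

If $\omega_i\le1$, Taylor's formula shows that the $i$th logarithm is at least $cp_*\omega_i^2$. Hence (A.1) gives

$$F(\varphi)\le Z\nu(\varphi)-\kappa\nu(\varphi)^2\quad\text{for }\nu(\varphi)\le1/C_1,\qquad\text{where }\kappa=cp_*^3n^2/R^2.\tag{A.2}$$

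Outside a further event of probability at most $Cp_*^{-6}R^4/n^2$, we have $Z\le\kappa/(2C_1)$. Then $F<0$ on the sphere $\nu=1/C_1$, and by concavity also beyond it. Thus $G(\Theta(R))\le Z^2/(4\kappa)$. Since

$$P(Z^2\ge4\kappa t)\le Cp_*^{-6}R^4/t^2,$$

part (a) follows.

For (b), choose $\delta'\in(0,1/C_1]$, independent of $R$, such that $\|\vartheta-\theta\|\ge\delta$ implies $\nu(\varphi)\ge\delta'$. Since $\kappa/n\to\infty$, with probability tending to 1 both (A.2) and $Z\le\kappa\delta'/2$ hold. Then $F\le-\kappa\delta'^2/2\le-n$ on the sphere $\nu=\delta'$, and by concavity also beyond it. □

PROOF OF LEMMA 2. The field $Y_i=(-1)^{i_1+i_2}X_i$, $i\in\mathbb Z^2$, is a nearest-neighbor Ising ferromagnet with coupling $\beta$. Its law is a mixture of the plus and minus phases [Aizenman (1980); Higuchi (1981)]. The pseudolikelihood is unchanged when all spins are reversed, so we may take $Y$ to be in the plus phase. Put $q=e^{-4\beta}$, so that $q\to0$ and $nq^2\to\infty$. Constants in this proof are absolute.

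*Step 1: Low-temperature estimates.* By the Peierls argument, a prescribed set of contours of total length $\ell$ occurs with probability at most $q^{\ell/2}$, and at most $\ell3^\ell$ contours of length $\ell$ surround a given site. Every minus spin is surrounded by a contour. A contour has length at least 4. Its length is at least 6 if it surrounds two sites, and at least 8 if it surrounds two nonadjacent sites. Also, a spin with four plus neighbors is minus with conditional probability $q^2/(1+q^2)$. Hence, for $i\ne l$,

$$P(Y_i=-1)=q^2(1+O(q)),\qquad P(Y_i=Y_l=-1)=\begin{cases}O(q^3),&i,l\text{ adjacent},\\O(q^4),&\text{otherwise}.\end{cases}\tag{A.3}$$

For large $\beta$ one has $0\le\operatorname{Cov}(Y_i,Y_l)\le Ce^{-c\beta|i-l|}$ [Friedli and Velenik (2017), Section 5.7]. Use this beyond a fixed distance, and use $\operatorname{Var}Y_i=O(q^2)$ within it. This gives $\sum_l\operatorname{Cov}(Y_i,Y_l)=O(q^2)$.

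Let $f,g$ be functions of the spins in finite sets $A,B$, bounded by 1. The functions $\sum_AY_i\pm f$ and $\sum_BY_l\pm g$ are increasing. The FKG inequality therefore gives, as in Newman (1980),

$$|\operatorname{Cov}(f,g)|\le\sum_{i\in A,\,l\in B}\operatorname{Cov}(Y_i,Y_l).$$

Call the site $i$, together with its twelve $m3$-neighbors modulo $n$, the *patch* of $i$. If each $g_i$ is a function of the patch of $i$ with $|g_i|\le1$, we obtain

$$\operatorname{Var}\sum_{i\in J}g_i\le Cq^2|J|\qquad\text{for all }J\subset\Lambda.\tag{A.4}$$

*Step 2: Coordinates.* Define

$$s_i=-X_i\sum_{j\text{ nearest}}X_{i+j},\qquad u_i=2s_i-X_i\sum_{j\text{ outer}}X_{i+j},$$

$$d_i=-X_i\big(X_{i+(1,0)}+X_{i-(1,0)}-X_{i+(0,1)}-X_{i-(0,1)}\big),$$

$$f_i=\Big(\frac{s_i}{8q},\ \frac{d_i}{8q^{3/2}},\ \frac{u_i}{16q^{3/2}}\Big)^{\mathsf T}.$$

Thus $\|f_i\|\le Cq^{-3/2}$. With $\psi(z)=z-\log(2\cosh z)$, put

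$$F(t)=\sum_i\big[\psi(\beta s_i+t^{\mathsf T}f_i/n)-\psi(\beta s_i)\big],\qquad t\in\mathbb R^3.$$

The gains of $m1$, $m2$ and $m3$ are the suprema of $F$ over vectors supported on the coordinates $\{1\}$, $\{1,2\}$ and $\{1,3\}$, respectively. With $w_i=\operatorname{sech}^2(\beta s_i)$, the gradient and negative Hessian of $F$ at 0 are

$$W=n^{-1}\sum_i(1-\tanh\beta s_i)f_i,\qquad H=n^{-2}\sum_iw_if_if_i^{\mathsf T}.$$

Call a patch *perfect* if $Y=1$ on it. A patch fails to be perfect with probability $O(q^2)$. If $n$ is even, a perfect patch has $(s_i,d_i,u_i)=(4,0,0)$. If $n$ is odd, each product $X_iX_{i+j}$ which crosses one edge of the window has its sign reversed. At a site of $\partial$ away from the corners, this affects one nearest lag and three outer lags. A perfect patch at such a site therefore has

$$(s_i,d_i,u_i)=(2,\mp2,2),\tag{A.5}$$

with the minus sign on the two vertical edges and the plus sign on the two horizontal edges.

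*Step 3: The Hessian.* First let the patch of $i$ cross no edge. The matrix $w_if_if_i^{\mathsf T}$ does not depend on $Y_i$. By (A.3), there are three cases for the values of $Y$ at the four nearest neighbors.

- None is minus. This has probability $1-O(q^2)$. Here $w_i=4q^2(1+O(q^2))$, $s_i^2=16$ and $d_i=0$. Also $u_i=0$, except on an event of probability $O(q^2)$.
- Exactly one is minus. This has probability $4q^2(1+O(q))$. Here $w_i=4q(1+O(q))$ and $s_i^2=d_i^2=4$. Also $u_i^2=16$, except on an event of probability $O(q^3)$.
- At least two are minus. This has probability $O(q^4)$.

Up to factors $1+O(q)$, therefore,

$$Ew_is_i^2=64q^2,\qquad Ew_id_i^2=64q^3,\qquad Ew_iu_i^2=256q^3.$$

Moreover $Ew_is_iu_i=O(q^3)$, and exchanging the two axes shows that $Ew_is_id_i=Ew_iu_id_i=0$. Hence $Ew_if_if_i^{\mathsf T}=\mathrm{Id}+O(q^{1/2})$.

There are $O(n)$ patches which cross an edge. Except at the four corners, a perfect patch has $s_i\ge2$, so $Ew_i=O(q)$. These patches contribute $O(q^{-2}/n+q^{-3}/n^2)=o(1)$ to $EH$. By (A.4), each entry of $H$ has variance $O(q^{-4}/n^2)=o(1)$. Thus

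$$EH\to\mathrm{Id},\qquad H\to\mathrm{Id}\ \text{ in probability}.\tag{A.6}$$

*Step 4: The gradient.* Write $W=W_I+W_\partial$ according to the range of summation. For $i\in I$, the summand equals $(X_i-E[X_i\mid X_l,\,l\ne i])\,X_if_i$, and $X_if_i$ does not depend on $X_i$. The summand is thus conditionally centered, and its expected squared norm is $Ew_i\|f_i\|^2$. Two such summands are orthogonal unless each site lies in the patch of the other. Hence

$$E\|W_I\|^2\le13\,E\operatorname{tr}H=O(1).$$

By (A.4), each coordinate of $W_\partial$ has variance $O(1/(nq))=o(1)$. Imperfect patches alter $EW_\partial$ by $O(q^{1/2})$, and the sites near the corners contribute $O(q^{-3/2}/n)$.

For even $n$, the bound $1-\tanh4\beta\le2q^2$ now gives $EW_\partial=o(1)$. For odd $n$, apply (A.5) at $4n-O(1)$ sites, with $1-\tanh2\beta=2q/(1+q)$. The contributions of $d_i$ cancel, and

$$EW_\partial=(2,\ 0,\ q^{-1/2})^{\mathsf T}+o(1).$$

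Consequently

$$W=\big(0,\ 0,\ q^{-1/2}1_{\{n\text{ odd}\}}\big)^{\mathsf T}+O_P(1).\tag{A.7}$$

*Step 5: Maximization.* Fix one of the three models, and let $W_m$ be the restriction of $W$ to its coordinates. For $\|t\|\le4\|W_m\|$,

$$\max_i|t^{\mathsf T}f_i|/n=O_P(q^{-2}/n)=o_P(1).$$

Since $|\psi'''|\le2|\psi''|$, Taylor's formula and (A.6) give

$$F(t)=t^{\mathsf T}W_m-(\tfrac12+o_P(1))\|t\|^2,$$

uniformly over such $t$ supported on the coordinates of $m$. By concavity, the supremum is attained in this ball with probability tending to 1. Thus $G(m)=(\frac12+o_P(1))\|W_m\|^2$, and (A.7) completes the proof. □

PROOF OF LEMMA 3. *Step 1: The striped phase.* The energy in Example 2 is $\beta$ times a sum of two kinds of terms. There is a term $-xy$ for each vertical pair of adjacent spins $x,y$. There is a term $xy+yz+2xz$ for each horizontal triple of consecutive spins $x,y,z$; it equals $-2$ when $z=-x$, and is 0 or 4 otherwise.

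All terms are simultaneously minimal exactly on the four translates of the pattern $e(i_1)$. The same is true within any square of side at least 3, and each nonminimal term costs at least 2. Thus there are finitely many ground states, they satisfy the Peierls condition, and translations permute them transitively.

Under these conditions, Pirogov–Sinai theory [Sinai (1982), Chapter 2; Zahradník (1984); Borgs and Imbrie (1989)] provides, for all large $\beta$, a Gibbs measure $P_\beta$ with the following properties.

(i) It is invariant under translation by $(4,0)$.

(ii) $\tau_\beta=\sup_iP_\beta(X_i\ne e(i_1))\to0$ as $\beta\to\infty$.

(iii) If $f,g$ are bounded by 1 and depend on sets $A,B$ of at most two sites each, then $|\operatorname{Cov}(f,g)|\le Ce^{-\operatorname{dist}(A,B)}$, with $C$ independent of $\beta$.

By (ii), (iii) and dominated convergence,

$$\chi=\sup_i\sum_l|\operatorname{Cov}(X_i,X_l)|\to0\qquad\text{as }\beta\to\infty.$$

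Fix a large $\beta$ with $\chi\le1/(8K)$, and put $\delta=(\chi/2)^{1/3}$. Step 4 places one further lower limit on $\beta$.

*Step 2: A direction in $\pi_R$.* Write $A=A(R)$ and $M=|A|=2R^2$. Then $RM\le\chi n$ and $M=o(n)$. Let $b_j=e(|j_1|)$ for $j\in A$, and $b_j=0$ otherwise. Then $\theta+tb\in\pi_R$ for every real $t$. Put

$$\eta_i=\sum_j\beta_jX_{i+j},\qquad \xi_i=X_i-\tanh\eta_i,\qquad u_i=\sum_{j\in A}b_jX_{i+j}.$$

Since $(\log\cosh)''\le1$,

$$G(\pi_R)\ge\sup_t\Big\{t\sum_i\xi_iu_i-\frac{t^2}2\sum_iu_i^2\Big\}.\tag{A.8}$$

*Step 3: The quadratic term.* Since 4 divides $R$, in each row of $A$ the $b_j$ sum to zero over each residue class of $j_1$ modulo 4. By (i), $Eu_i=0$ whenever $R\le i_1<n-R$. Therefore

$$\sum_i(Eu_i)^2\le2RnM^2\le2\chi n^2M.$$

With $y_l=X_l-EX_l$,

$$\sum_i(u_i-Eu_i)^2=\sum_{j,j'\in A}b_jb_{j'}\sum_iy_{i+j}y_{i+j'}.$$

The mean of this quantity is at most $\chi n^2M$. By (iii), each inner sum has variance $O(n^2)$, so the whole has standard deviation $O(nM^2)=o(n^2M)$. It follows that

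$$\sum_iEu_i^2\le3\chi n^2M,\qquad P_\beta\Big(\sum_iu_i^2\le8\chi n^2M\Big)\to1.\tag{A.9}$$

*Step 4: The linear term on the edge.* First suppose that $X_i=e(i_1)$ throughout $\Lambda$. Since $n\equiv2\pmod4$, the tiled spin in column $a$ is $e(a)$ for $0\le a<n$, and $-e(a)$ for $-n\le a<0$. Near the fault line we have:

| column | $-4$ | $-3$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|---|---|---|---|
| spin | $-$ | $-$ | $+$ | $+$ | $+$ | $+$ | $-$ | $-$ |
| $\eta_i/\beta$ | $-6$ | $-6$ | $2$ | $-2$ | $-2$ | $2$ | $-6$ | $-6$ |

In every other column $\eta_i=6\beta X_i$. Thus $\xi_i\ge1$ in columns $-1$ and $0$, and $|\xi_i|\le1-\tanh2\beta$ elsewhere.

For odd $d$ with $1\le d\le R$, the tiled spins in columns $\pm d$ and $-1\pm d$ all equal $e(d)$. Hence $u_i=M$ in columns $-1$ and $0$. Since $|\partial|\le6n$ and $|u_i|\le M$, the perfect pattern gives

$$\sum_{i\in\partial}\xi_iu_i\ge2nM-6nM(1-\tanh2\beta).$$

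For a general sample, call $l\in\Lambda$ a *defect* if $X_l\ne e(l_1)$. The product $\xi_iu_i$ differs from its value on the perfect pattern by at most $4M$ times the number of defects among $i$ and its six neighbors, plus 4 times the number of defects in $i+A$. The total change over $\partial$ is therefore at most

$$\sum_lc_l1_{\{l\text{ is a defect}\}},$$

with deterministic weights satisfying $0\le c_l\le32M$ and $\sum_lc_l\le192nM$. This sum has mean at most $192\tau_\beta nM$ and variance at most $\chi\sum_lc_l^2=O(nM^2)$. For $\beta$ large enough, it follows that

$$P_\beta\Big(\sum_{i\in\partial}\xi_iu_i\ge\tfrac32nM\Big)\to1.\tag{A.10}$$

*Step 5: The linear term in the interior.* Let $i,l\in I$ with $|i-l|>2$. Given all other spins, $X_i$ and $X_l$ are independent, and $\xi_i$ and $\xi_l$ are their centered versions. Moreover $u_i$ does not depend on $X_i$, and it is affine in $X_l$ with slope $b_{l-i}$, the lag being read modulo $n$. Hence

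$$E[\xi_iu_i\xi_lu_l]=b_{l-i}^2\,E[\operatorname{sech}^2\eta_i\,\operatorname{sech}^2\eta_l]\le b_{l-i}^2.$$

For $|i-l|\le2$, use $|\xi_iu_i\xi_lu_l|\le2(u_i^2+u_l^2)$. By (A.9),

$$E\Big(\sum_{i\in I}\xi_iu_i\Big)^2\le n^2M+C\sum_iEu_i^2=O(n^2M).$$

Since $M\to\infty$, the interior sum is $o_P(nM)$. With (A.10), this gives $\sum_i\xi_iu_i\ge nM$ with probability tending to 1. Now (A.8) and (A.9) yield, with probability tending to 1,

$$G(\pi_R)\ge\frac{n^2M^2}{16\chi n^2M}=\frac{R^2}{8\chi}\ge KR^2.\qquad\square$$

PROOF OF THEOREM 1. Since $G(m_0)\ge0$, the event $k_{\hat m}>k_{m_0}$ implies $G(\Theta(R))\ge\log n$. Lemma 1(a) gives (3.1), and this bound tends to zero when $R=o(\sqrt{\log n})$. By Lemma 1(b), with probability tending to 1 all other candidates of dimension at most $k_{m_0}$ have gain at most $-n<-k_{m_0}\log n$. None of them is then chosen. □

PROOF OF THEOREM 2. It suffices to prove convergence of the three probabilities to 1 along every sequence with $\beta\to\infty$ which satisfies the respective conditions. Lemma 2 applies to any such sequence. For $m=m2$ and $m=m3$,

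$$Q_m-Q_{m1}=G(m)-G(m1)-\log n.$$

This equals $O_P(1)-\log n$ for $m2$, and also for $m3$ when $n$ is even. For $m3$ and odd $n$, it equals $(\frac12+o_P(1))e^{4\beta}-\log n$. The three assertions follow. □

PROOF OF THEOREM 3. Take $K=3/\varepsilon^2$ in Lemma 3. Then $G(\pi_{R_n})\ge3\log n$ with probability tending to 1. By Lemma 1(a) with $R=2$, $G(\pi)=O_P(1)$. The two penalties differ by only $2\log n$. □

PROOF OF THEOREM 4. Take $K=8c$ in Lemma 3. Let $\rho_n$ be the largest multiple of 4 not exceeding $\min\{R_n,\delta n^{1/3}\}$. We have $\pi_{\rho_n}\subset\Theta(\rho_n)$ and $k_{\rho_n}\le4\rho_n^2$. Hence, with probability tending to 1 along $n\equiv2\pmod4$,

$$G(\Theta(\rho_n))-c\,k_{\rho_n}\ge4c\rho_n^2.$$

On this event, $\hat R(c)\le\gamma\rho_n$ implies $G(\Theta(\lfloor\gamma\rho_n\rfloor))\ge4c\rho_n^2$. By Lemma 1(a), the latter event has probability at most $C(\beta,c)\gamma^4+o(1)$. This proves the first assertion.

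For the second, Lemma 1(b) with $R=2$ excludes $\hat R(\log n)<2$ with probability tending to 1. For $R\ge3$ we have $k_R-k_2\ge R^2$. Thus $\hat R(\log n)\ge3$ implies $G(\Theta(\rho))\ge\frac14\rho^2\log n$ for some power of two $\rho\in[4,2R_n]$. Summing the bound of Lemma 1(a) over these values of $\rho$ gives

$$O\big((\log n)^{-1}+R_n^4/n^2\big)=o(1).\qquad\square$$

## REFERENCES

AIZENMAN, M. (1980). Translation invariance and instability of phase coexistence in the two-dimensional Ising system. *Comm. Math. Phys.* **73** 83–94.

BESAG, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *J. Roy. Statist. Soc. Ser. B* **36** 192–236.

BORGS, C. and IMBRIE, J. Z. (1989). A unified approach to phase diagrams in field theory and statistical mechanics. *Comm. Math. Phys.* **123** 305–328.

CSISZÁR, I. and TALATA, Z. (2006). Consistent estimation of the basic neighborhood of Markov random fields. *Ann. Statist.* **34** 123–145.

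DAHLHAUS, R. and KÜNSCH, H. (1987). Edge effects and efficient parameter estimation for stationary random fields. *Biometrika* **74** 877–882.

FISHER, M. E. and SELKE, W. (1980). Infinitely many commensurate phases in a simple Ising model. *Phys. Rev. Lett.* **44** 1502–1505.

FRIEDLI, S. and VELENIK, Y. (2017). *Statistical Mechanics of Lattice Systems*. Cambridge Univ. Press.

GUYON, X. (1982). Parameter estimation for a stationary process on a $d$-dimensional lattice. *Biometrika* **69** 95–105.

GUYON, X. and YAO, J.-F. (1999). On the underfitting and overfitting sets of models chosen by order selection criteria. *J. Multivariate Anal.* **70** 221–249.

HIGUCHI, Y. (1981). On the absence of non-translation invariant Gibbs states for the two-dimensional Ising model. In *Random Fields (Esztergom, 1979)* 517–534. North-Holland, Amsterdam.

JI, C. and SEYMOUR, L. (1996). A consistent model selection procedure for Markov random fields based on penalized pseudolikelihood. *Ann. Appl. Probab.* **6** 423–443.

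LOKHOV, A. Y., VUFFRAY, M., MISRA, S. and CHERTKOV, M. (2018). Optimal structure and parameter learning of Ising models. *Science Advances* **4** e1700791.

NEWMAN, C. M. (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* **74** 119–128.

SANTHANAM, N. P. and WAINWRIGHT, M. J. (2012). Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Trans. Inform. Theory* **58** 4117–4134.

SINAI, YA. G. (1982). *Theory of Phase Transitions: Rigorous Results*. Pergamon, Oxford.

VERZELEN, N. (2010). Data-driven neighborhood selection of a Gaussian field. *Comput. Statist. Data Anal.* **54** 1355–1371.

WOODROOFE, M. (1982). On model selection and the arc sine laws. *Ann. Statist.* **10** 1182–1194.

ZAHRADNÍK, M. (1984). An alternate version of Pirogov–Sinai theory. *Comm. Math. Phys.* **93** 559–581.
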